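\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\fsu}{\mathfrak{su}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\OO}{\mathrm{O}}

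\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Cut points produced by symmetries and integrability\\
of left-invariant sub-Riemannian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study left-invariant Riemannian and sub-Riemannian problems on connected Lie groups, with the symmetries induced by automorphisms and anti-automorphisms. A geodesic is said to be cut by a symmetry if it meets a symmetric geodesic at its cut point, and this point has finitely many minimizers up to symmetry. We prove that if a set of geodesics of positive measure is cut by anti-automorphisms that cannot be replaced by automorphisms, then the Hamiltonian system is integrable by quadratures. For simple groups, and for structures with finitely many symmetries on groups without a central circle, we treat symmetries of both kinds and obtain explicit lists. Outside these lists almost every geodesic with finite cut time loses optimality at a hidden Maxwell point, where it meets a minimizer that is not symmetric to it. The same holds on all free Carnot groups of step at least three except the Cartan group.
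\end{abstract}

\section*{Introduction}

Let $G$ be a connected Lie group with Lie algebra $\g$, and let $\Delta\subset\g$ be a Euclidean subspace that generates $\g$. The left-invariant sub-Riemannian problem~\cite{ABB} is
\begin{equation}\label{eq-problem}
\frac12\int_0^1|u|^2dt\to\min,\qquad \dot g=dL_g\,u,\quad u\in\Delta,\qquad g(0)=\id,\quad g(1)=g_1 .
\end{equation}
The Riemannian case $\Delta=\g$ is always included. Solutions of~\eqref{eq-problem} are called \emph{minimizers}. The normal Hamiltonian is the quadratic form $H(p)=\frac12|p|_\Delta|^2$ on $\g^*$, and the Hamiltonian system is
\begin{equation}\label{eq-system}
\dot g=dL_g\,d_pH,\qquad \dot p=p\circ\ad(d_pH).
\end{equation}
The second equation is its \emph{vertical part}. Let $(\gamma_p(t),p_t)$ be the solution that starts at $(\id,p)$. Then $p_t=p\circ\Ad\gamma_p(t)$. We call $\gamma_p$ a \emph{geodesic} and put $\Exp p=\gamma_p(1)$, so that $\gamma_p(t)=\Exp(tp)$. The \emph{cut time} $\tcut(p)$ is the supremum of all $t$ such that $\gamma_p|_{[0,t]}$ is a shortest curve. A set of geodesics is measured by the outer Lebesgue measure of the set of its initial covectors.

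Let $K$ be the group of automorphisms of $G$ that preserve $H$. It is compact, because $\Delta$ generates $\g$. Let $\iota(g)=g^{-1}$. The anti-automorphisms that preserve $H$ are the maps $\theta\iota$ with $\theta\in K$.

\begin{definition}
\emph{The group of symmetries} of problem~\eqref{eq-problem} is $\Gamma=K\times\{1,\iota\}$. It acts on $G$, and it acts on admissible curves $\gamma:[0,1]\to G$ starting at $\id$ by
$$
(\theta\cdot\gamma)(t)=\theta(\gamma(t)),\qquad (\iota\cdot\gamma)(t)=\gamma(1)^{-1}\gamma(1-t).
$$
\end{definition}

This action preserves the cost and takes geodesics to geodesics. On initial covectors it is given by $\theta\cdot p=p\circ\theta^{-1}$ and $\iota\cdot p=-p_1$, and $\Exp$ is $\Gamma$-equivariant. These are the symmetries of the exponential map described by A.\,V.~Podobryaev~\cite{Pod}.

\begin{definition}\label{def-cut}
Let $\gamma$ be a geodesic with finite cut time, parametrized so that this time equals $1$, and let $g=\gamma(1)$.
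\begin{enumerate}
\item The geodesic is \emph{cut by a symmetry} if $S\cdot\gamma\neq\gamma$ for some $S$ in the stabilizer $\Gamma_g$, and the minimizers ending at $g$ form finitely many $\Gamma_g$-orbits.
\item It is \emph{cut by a reversal} if, in addition, $S$ can be chosen so that $S\cdot\gamma\notin K\cdot\gamma$.
\item The point $g$ is \emph{a hidden Maxwell point} of $\gamma$ if some minimizer ending at $g$ does not belong to $\Gamma\cdot\gamma$.
\end{enumerate}
\end{definition}

The standard way to find the cut time is to compute the first instant at which a geodesic meets a symmetric one, and then to prove that optimality is not lost earlier. See~\cite{Pod} for this scheme and~\cite{Sur} for a survey. It has given the cut time in the following problems, among others.
\begin{enumerate}
\item Axisymmetric problems on $\SU_2$, $\SO_3$ and $\mathrm{SL}_2(\R)$ (U.~Boscain, F.~Rossi~\cite{BR}; A.\,V.~Podobryaev, Yu.\,L.~Sachkov~\cite{PS}).
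\item The group $\mathrm{SE}_2$ (Yu.\,L.~Sachkov~\cite{SE2}).
\item The group $\mathrm{SH}_2$ (Ya.\,A.~Butt, Yu.\,L.~Sachkov, A.\,I.~Bhatti~\cite{SH2}).
\item The Engel group (A.\,A.~Ardentov, Yu.\,L.~Sachkov~\cite{Eng}).
\item The Cartan group (A.\,A.~Ardentov, E.~Hakavuori~\cite{AH}).
\end{enumerate}
Anti-automorphisms are essential in problems 2--5. It is observed in~\cite{Pod} that in the known examples an open set of extremal trajectories reaches the Maxwell strata of anti-automorphisms. Both~\cite{Pod} and~\cite{AH} point out that nothing guarantees the success of the scheme. Indeed, Euler's elastic problem, which is not sub-Riemannian, has a hidden Maxwell stratum~\cite{Ard}. We take the term from there.

All the problems above are integrable. One could think that this only reflects the need for explicit formulas, and that symmetries go on producing the cut locus when formulas are not available. We show that this is not so: cut points of reversals on a set of positive measure force integrability, on any connected Lie group. In two large classes of problems we also find all cases in which symmetries of either kind can cut a set of positive measure. These lists are necessary conditions, and we do not compute the cut time for their members.

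Section~\ref{sec-results} contains the statements. The proofs are in Sections~\ref{sec-proof1} and~\ref{sec-proof23}. In Section~\ref{sec-examples} we consider Carnot groups and prove a converse statement for Riemannian problems.

\section{The main results}\label{sec-results}

Let $K^0$ be the identity component of $K$ and $\fk$ its Lie algebra. The $K^0$-invariant polynomials on $\g^*$ will be called \emph{invariants}. They separate $K^0$-orbits and are closed under the Lie--Poisson bracket. The vertical part of~\eqref{eq-system} descends to \emph{the reduced system} $\dot a=\{H,a\}$ on $\g^*/K^0$, where $a$ runs over the invariants.

\begin{theorem}\label{th-main}
Let $G$ be a connected Lie group. Assume that the geodesics of problem~\eqref{eq-problem} that are cut by a reversal form a set of positive measure. Then one of the following holds:\\
{\rm(i)} the Poisson bracket on $\g^*/K^0$ has rank at most $2$, so the reduced system has at most one degree of freedom;\\
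{\rm(ii)} a non-constant invariant $f$ divides the bracket of any two invariants, and the time change $d\tau=f\,dt$ makes the reduced system linear with constant coefficients.\\
In both cases system~\eqref{eq-system} is integrable by quadratures on an open dense set.
\end{theorem}

\begin{remark}
Automorphisms alone do not force integrability on a general group. In the product of the bi-invariant $\SU_2$ with any other Riemannian Lie group, an open set of geodesics is cut by the rotations of the first factor. The next two theorems cover symmetries of both kinds.
\end{remark}

\begin{theorem}\label{th-finite}
Assume that $K$ is finite and that the center of $G$ contains no circle. If a set of geodesics of positive measure is cut by symmetries, then either $\g$ has an abelian ideal of codimension one, or $\g$ is the direct sum of an abelian algebra and one of the following five algebras:
\begin{itemize}
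\item $\fsu_2$ or $\fsl_2(\R)$;
\item one of the two oscillator algebras $[z,x]=y$, $[x,y]=\pm z$, $[z,y]=w$;
\item the Cartan algebra $[x,y]=z$, $[z,x]=w_1$, $[z,y]=w_2$.
\end{itemize}
\end{theorem}

If $\g$ is simple, then its derivations are inner, and we regard $\fk$ as a subalgebra of $\g$. By $\rk$ we denote the dimension of a Cartan subalgebra.

\begin{theorem}\label{th-simple}
Let $\g$ be a real simple Lie algebra. If a set of geodesics of positive measure is cut by symmetries, then
\begin{equation}\label{eq-ineq}
\dim\g-\dim\fk\leqslant\rk\g+\rk\fk+2,
\end{equation}
alternative {\rm(i)} of Theorem~\ref{th-main} holds, and system~\eqref{eq-system} is integrable by quadratures on an open dense set. Moreover, either $\fk=\g$ and the metric is bi-invariant, or $(\g,\fk)$ is isomorphic to a pair from the series
$$
(\fso_{n+1},\fso_n),\qquad(\fsu_{n+1},\fu_n),\qquad(\fso_{n,1},\fso_n),\qquad(\fsu_{n,1},\fu_n),
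$$
or to one of the following eighteen pairs:
$$
\begin{array}{lll}
(\fsu_2,0), & (\fsu_3,\fu_1\oplus\fu_1), & (\fsu_3,\fso_3),\\
(\fso_5,\fu_2), & (\fso_5,\fso_3\oplus\fso_2), & (\fso_6,\fso_4\oplus\fso_2),\\
(\fsp_3,\fsp_2\oplus\fsp_1), & (\mathrm{Lie}\,\mathrm{G}_2,\fsu_3), & (\fso_7,\mathrm{Lie}\,\mathrm{G}_2),\\[6pt]
(\fsl_2(\R),0), & (\fsu_{2,1},\fu_1\oplus\fu_1), & (\fsl_3(\R),\fso_3),\\
(\fso_{4,1},\fu_2), & (\fso_{3,2},\fso_3\oplus\fso_2), & (\fso_{4,2},\fso_4\oplus\fso_2),\\
(\fsp_{2,1},\fsp_2\oplus\fsp_1), & (\fsl_2(\CC),\fu_1), & (\fsl_3(\CC),\fsu_3).
\end{array}
$$
\end{theorem}

\begin{corollary}\label{cor-hidden}
Assume that the geodesics cut by symmetries form a set of measure zero. Then almost every geodesic with finite cut time loses optimality at a hidden Maxwell point. This applies to every problem of the classes considered in Theorems~\ref{th-finite} and~\ref{th-simple} that is not in the corresponding list.
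\end{corollary}

\begin{proof}
If the cut point of $\gamma$ is not a hidden Maxwell point, then the minimizers ending there form one orbit. So either $\gamma$ is cut by a symmetry, or $\gamma$ is the only minimizer. The second possibility has measure zero by Lemma~\ref{lem-unique} below.
\end{proof}

\begin{remark}
On a compact group all non-constant geodesics have finite cut time. So on the compact groups $\mathrm{F}_4$, $\mathrm{E}_6$, $\mathrm{E}_7$, $\mathrm{E}_8$ and $\mathrm{Sp}_n$, $n\geqslant4$, almost every geodesic has a hidden Maxwell point as its cut point, for every left-invariant structure except the bi-invariant metrics. The same is true for the generic $n$-dimensional rigid body with $n\geqslant4$. Its inertia operator has simple spectrum, so $K$ is finite. This problem is integrable~\cite{Man}, so integrability is not sufficient for the success of the scheme.
\end{remark}

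\begin{remark}
The proofs use several known ideas. If $\iota$ acts trivially on $G/K$, then $K$-invariant functions on $\g^*$ commute. This is the classical argument of Gelfand and Selberg~\cite{Sel}, and Proposition~\ref{prop-poisson} extends it to the case where $\iota$ fixes only a hypersurface. Lemma~\ref{lem-unique} follows Warner's approach to the conjugate locus~\cite{War}. Dimension counts as in Lemma~\ref{lem-count} are used for linear representations in~\cite{GL}. Integrability for reductive homogeneous spaces with one reduced degree of freedom is known~\cite{Myk}.

Our lists also have algebraic counterparts. The algebras of Theorem~\ref{th-finite} are among those with coadjoint orbits of dimension at most two~\cite{ACL}. The pairs of Theorem~\ref{th-simple} correspond to homogeneous spaces of complexity zero or one, cf.~\cite{Kr,AC}. The new point is that these conditions are forced by the cut locus.
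\end{remark}

\section{Proof of Theorem~\ref{th-main}}\label{sec-proof1}

Put $m=\dim G$. Call a subset of $\g^*$ \emph{negligible} if the cone over it has measure zero. A countable union of submanifolds of codimension at least two is negligible.

Call $p$ \emph{regular} if $\gamma_p$ is not abnormal, i.e., if the subspaces $\Ad\gamma_p(t)\Delta$, $t\in[0,1]$, span $\g$. We use the following standard facts~\cite{ABB}.
\begin{enumerate}
\item[(F1)] The map $\Exp$ is analytic and has a non-critical point~\cite{Agr}. So its critical set is a proper analytic subset.
\item[(F2)] Regular covectors form an open $\Gamma$-invariant cone. It contains all non-critical points, so it has full measure. A regular covector is determined by its geodesic.
\item[(F3)] If $\Exp$ is constant along a smooth curve in $\g^*$, then so is $H$. This is the first variation formula, since $H(p)$ is the cost of $\gamma_p|_{[0,1]}$.
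\item[(F4)] Let $p$ be regular, and let $\gamma_p$ be the only minimizer ending at $g$. If $g_i\to g$, then for large $i$ the minimizers ending at $g_i$ are geodesics, and their initial covectors tend to $p$. Indeed, the controls converge in $L^2$, and the endpoint map is a submersion at the limit control. So the Lagrange multipliers exist and converge.
\end{enumerate}

\begin{lemma}\label{lem-unique}
The covectors $p$ such that $\tcut(p)=1$ and $\gamma_p$ is the only minimizer ending at $\Exp p$ form a negligible set.
\end{lemma}

\begin{proof}
Let $p$ be a regular covector of this kind. By (F4), the image of any neighborhood of $p$ is a neighborhood of $\Exp p$. Also $\Exp$ is not injective near $p$, because for $t>1$ close to $1$ the point $\Exp(tp)$ is reached by a shorter geodesic with a covector close to $p$. Hence $p$ is critical.

After removing a negligible set, we may assume the following near $p$. The critical set is an analytic hypersurface $Z=\{x=0\}$, the Jacobian of $\Exp$ is $x^j$ times a non-vanishing function, and $\Exp|_Z$ has constant rank.

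If this rank is less than $m-1$, then $\Exp$ is constant along a curve through $p$. By (F2) and (F3) this curve gives other minimizers, a contradiction. If the rank equals $m-1$, then in suitable coordinates
$$
\Exp(y,x)=(y,\varphi(y,x)),\qquad \varphi(y,0)=0,
$$
where $\partial\varphi/\partial x$ is $x^j$ times a non-vanishing function. For even $j$ this map is locally injective. For odd $j$ its local image lies in a half-space. Both are impossible.
\end{proof}

We recall some facts on compact transformation groups~\cite{Bre}. The actions of $\Gamma$ on the connected manifolds $G$ and $\g^*$ fix $\id$ and $0$, and their linearizations at these points are equivalent. So the two actions have the same principal stabilizer $L$, up to conjugacy. Every stabilizer contains a conjugate of $L$. Both orbit spaces have dimension
$$
c=m-\dim K+\dim L .
$$
For $g\in G$, write the normal space to the orbit as $T\oplus W$, where $T$ is the subspace fixed by $\Gamma_g$ and $W$ is its invariant complement. The point $g$ is principal if and only if $W=0$. The orbit type stratum $\Sigma$ through $g$ has normal space $W$, and $\dim\Sigma/\Gamma=\dim T$.

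\begin{definition}
A stratum $\Sigma$ is \emph{a wall} if $\dim\Sigma/\Gamma=c-1$. In this case $\Gamma_g$ is transitive on the unit sphere of $W$. The wall has \emph{type} (a) if $K_g$ is transitive on this sphere too, and \emph{type} (b) otherwise.
\end{definition}

The subgroup $K_g$ has index at most two in $\Gamma_g$. So for a wall of type (b) we have $\dim W=1$, the group $K_g$ acts trivially on $T\oplus W$, and each $S\in\Gamma_g\setminus K_g$ acts on $T\oplus W$ as the reflection in $T$.

\begin{proposition}\label{prop-wall}
For almost every geodesic cut by a symmetry, the cut point lies in a wall. For almost every geodesic cut by a reversal, this wall has type {\rm(b)}.
\end{proposition}

\begin{proof}
Let $p$ be regular, $\tcut(p)=1$, and let $\gamma_p$ be cut by a symmetry at $g=\Exp p$. Then $\Gamma_p$ is a proper subgroup of $\Gamma_g$, so the stratum $\Sigma$ through $g$ is not principal.

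The set $\Exp^{-1}(\Sigma)$ is subanalytic, and it has empty interior by (F1). So it is a countable union of analytic submanifolds of positive codimension~\cite{BM}. There are countably many strata. After removing a negligible set, we may therefore assume that $p$ lies on a hypersurface $Z\subset\Exp^{-1}(\Sigma)$ on which $\Exp$ has constant rank.

The local fiber of $\Exp|_Z$ through $p$ has dimension at least $m-1-\dim\Sigma$. By (F2) and (F3) it consists of covectors of distinct minimizers. Hence it is covered by finitely many $\Gamma_g$-orbits, each of dimension at most $\dim K_g-\dim L$. Thus
$$
\dim\Sigma/\Gamma=\dim\Sigma-\dim K+\dim K_g\geqslant m-1-\dim K+\dim L=c-1,
$$
and $\Sigma$ is a wall.

Let $\gamma_p$ be cut by a reversal, so that $\Gamma_g\ne K_g$. Suppose that the wall has type (a). Then the stabilizer in $\Gamma_g$ of a unit vector of $W$ is not contained in $K$. This stabilizer is principal. So $\Gamma_p\not\subset K$ and $\Gamma\cdot p=K\cdot p$, contrary to Definition~\ref{def-cut}.
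\end{proof}

\begin{remark}
The finiteness condition in Definition~\ref{def-cut} enters only through the dimension of the fiber. Without it the proof gives the following. For almost every geodesic whose cut point is outside the walls, either it meets no other symmetric geodesic at this point, or this point has a continuum of pairwise non-symmetric minimizers. We do not exclude the second case. In that case the cut point is, of course, a hidden Maxwell point.
\end{remark}

The next statement is the main step. It does not involve the Hamiltonian.

\begin{proposition}\label{prop-poisson}
If there is a wall of type {\rm(b)}, then either the bracket on $\g^*/K^0$ has rank at most $2$, or a non-constant invariant divides the bracket of any two invariants.
\end{proposition}

\begin{proof}
Define $\ell,\rho:T^*G\to\g^*$ by $\ell(\lambda)=\lambda\circ dL_g$ and $\rho(\lambda)=\lambda\circ dR_g$ for $\lambda\in T_g^*G$. These maps are $K$-equivariant, and $\ell$ is a Poisson map. The subspaces $\ker d\ell$ and $\ker d\rho$ are symplectic orthogonal complements of each other. In particular, functions of $\ell$ commute with functions of $\rho$.

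Take a point $g$ of the wall and $S\in\Gamma_g\setminus K_g$. Since $S$ is an anti-automorphism, its cotangent lift $\widehat S$ satisfies
\begin{equation}\label{eq-swap}
\ell(\widehat S\lambda)=\rho(\lambda)\circ(d_{\id}S)^{-1}.
\end{equation}
This exchange of left and right momenta is also the starting point of~\cite{Pod}.

\emph{Step 1: reduction.} Let $X$ be a $\Gamma_g$-invariant slice at $g$, identified with a ball in $T\oplus W$. The group $K_g$ acts trivially on $X$, so $X$ is the quotient of the open set $K^0\cdot X$ by $K^0$. Let $N$ be the bundle of covectors over $K^0\cdot X$ that vanish on the orbits. Then $N/K^0=T^*X$, and $K^0$-invariant functions on $T^*G$ descend to $T^*X$ with their brackets.

The map $\widehat S$ induces a symplectic involution $s$ of $T^*X$, the lift of the reflection in $T$. Its fixed set $F$ is a symplectic submanifold of codimension two. We represent points of $F$ by covectors $\lambda\in N$ based on $X$. Then $\widehat S\lambda=\lambda$.

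Fix $\lambda\in F$ and put $p=\ell(\lambda)$, $I=\fk\cdot\lambda$. We have $T_\lambda N=I^\perp$, where $\perp$ denotes the symplectic complement. The tangent space to $T^*X$ splits into the eigenspaces of $s$:
$$
V=I^\perp/I=V^+\oplus V^-,\qquad \dim V=2c,\qquad \dim V^-=2 .
$$
These eigenspaces are symplectic and orthogonal, and $V^+=T_\lambda F$.

\emph{Step 2: the bracket at points of $\ell(F)$.} Let $a,b$ be invariants. The bracket of $a\circ\ell$ and $b\circ\ell$ at $\lambda$ is a sum $\beta^++\beta^-$ of the contributions of $V^+$ and $V^-$. The bracket of $a\circ\ell$ and $b\circ\ell\circ\widehat S$ equals $\beta^+-\beta^-$. It vanishes, because by~\eqref{eq-swap} the second function depends only on $\rho$. Hence
\begin{equation}\label{eq-bracket}
\{a,b\}(p)=2\beta^-=2\,\Pi^-\bigl(d(a\circ\ell)|_{V^-},\,d(b\circ\ell)|_{V^-}\bigr),
\end{equation}
where $\Pi^-$ is the Poisson tensor of the plane $V^-$. So the bracket has rank at most $2$ at $p$.

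\emph{Step 3: the size of $\ell(F)$.} The differential $d\ell$ induces a map $\psi:V\to\g^*/(\fk\cdot p)$ with kernel
$$
A=\bigl((\ker d\ell+I)\cap I^\perp\bigr)/I .
$$
Define $B$ in the same way from $\ker d\rho$. Then $B=A^\perp$, and $s(B)=A$ by~\eqref{eq-swap}. So $\dim A=\dim B=c$, and
$$
\dim\psi(V^+)=\dim(V^++A)-c=c-\dim(V^-\cap B).
$$
Applying $s$, we get $V^-\cap B=V^-\cap A$. This subspace lies in $A\cap A^\perp$, so it is isotropic. As $V^-$ is a symplectic plane, $\dim(V^-\cap B)\leqslant1$.

Pass to an open subset of $F$ on which the $K^0$-orbit type of $p$ and the rank of $\psi|_{V^+}$ are constant. After shrinking, its image $Y$ in $\g^*/K^0$ is a submanifold of a stratum, and $\dim Y$ equals $c$ or $c-1$.

If $\dim Y=c$, then $Y$ is open. By~\eqref{eq-bracket} the matrix of brackets of generating invariants has rank at most $2$ on an open set. Its entries are polynomials, so this holds everywhere.

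If $\dim Y=c-1$, then $V^-\cap A$ is a line. All the forms $d(a\circ\ell)$ vanish on $A$, so their restrictions to $V^-$ are proportional. By~\eqref{eq-bracket} all brackets of invariants vanish on $Y$.

\emph{Step 4: a common factor.} Let $\dim Y=c-1$. We claim that the common zero set of the brackets in $\g^*\otimes\CC$ contains a piece of a complex hypersurface. This is clear if $Y$ lies in the principal stratum, since then its preimage in $\g^*$ is a real hypersurface.

Otherwise $Y$ is open in a stratum of dimension $c-1$. The normal space to the orbit of $p$ is $T'\oplus W'$, where the stabilizer acts trivially on $T'$ and transitively on the unit sphere of $W'$. The restriction of an invariant to $p+T'+W'$ is a polynomial in $y\in T'$ and $\langle w,w\rangle$, $w\in W'$. If the invariant vanishes on $Y$, then it vanishes on the complex hypersurface $\langle w,w\rangle=0$ of the complexified slice. It also vanishes on the translates of this hypersurface by $\exp(\fk\otimes\CC)$. The slice is transversal to the orbit, so these translates fill a piece of a hypersurface near $p$. This proves the claim.

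If all brackets are zero, the first alternative holds. If not, their greatest common divisor $f$ is not constant. The group $K^0$ acts on $f$ by a real character, which is trivial because $K^0$ is compact and connected. So $f$ is an invariant.
\end{proof}

The last lemma is the usual reconstruction procedure~\cite{MMR}. As usual, quadratures include matrix exponentials and inversion of functions.

\begin{lemma}\label{lem-reconstruct}
On an open dense set, solutions of~\eqref{eq-system} are obtained from solutions of the reduced system by quadratures.
\end{lemma}

\begin{proof}
The group $\widehat G=G\rtimes K^0$ acts on $T^*G$ with quotient $\g^*/K^0$, and its momentum map $J$ is a first integral. Work over the part of the principal stratum where the bracket has maximal rank. The levels of $J$ are tangent to the span of the Hamiltonian fields of $\widehat G$-invariant functions. So they project onto the symplectic leaves. The fibers of this projection are tangent to the span of the fields $\vec C_i$, where $C_i$ are local Casimir functions of the quotient. These fields commute with each other and with $\vec H$. Their trajectories are orbits of one-parameter subgroups of $\widehat G$.

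Lift a reduced solution to any curve $\nu(t)$ in the given level of $J$. Then $\vec H(\nu)-\dot\nu=\sum b_i(t)\vec C_i(\nu)$ with known functions $b_i$. Moving $\nu(t)$ along each field $\vec C_i$ for the time $\int_0^tb_i$, we get a solution of~\eqref{eq-system}.
\end{proof}

We can now finish the proof of Theorem~\ref{th-main}. By Proposition~\ref{prop-wall} there is a wall of type (b), so Proposition~\ref{prop-poisson} applies. In its first case the reduced system is Hamiltonian on leaves of dimension at most two, so it is solved by a quadrature.

In the second case put $\mathcal Da=\{H,a\}/f$. This is an invariant, and
$$
\deg\mathcal Da\leqslant\deg a+1-\deg f\leqslant\deg a,
$$
since $H$ is quadratic. So $\mathcal D$ is a linear operator on the finite-dimensional space of invariants of degree at most $k$. For large $k$ this space contains $f$ and separates orbits. Where $f\neq0$, the reduced system takes the form $da/d\tau=\mathcal Da$, and the original time is $t=\int d\tau/f$. In both cases it remains to apply Lemma~\ref{lem-reconstruct}. $\Box$

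\section{Proofs of Theorems~\ref{th-finite} and~\ref{th-simple}}\label{sec-proof23}

For an involution $\theta$ of a vector space $E$, let $E^{\theta}$ and $E^{-\theta}$ be its eigenspaces for $1$ and $-1$.

\begin{lemma}\label{lem-count}
Assume that $K$ acts on $\g$ with trivial principal stabilizer, and let $g$ lie in a wall.\\
{\rm(a)} If the wall has type {\rm(a)}, then $K_g$ is $\mathbb Z_2$, $S^1$ or $S^3$, and $\dim W$ is $1$, $2$ or $4$, respectively. The involution $\theta\in K_g$ satisfies $\dim\g^{-\theta}=\dim\fk^{-\theta}+\dim W$.\\
{\rm(b)} If the wall has type {\rm(b)}, then $\Gamma_g=\{1,\theta\iota\}$ with $\theta^2=1$. The automorphism $\Theta=\Ad g^{-1}\circ\theta$ of $\g$ satisfies $\Theta^2=1$ and $\dim\g^{\Theta}=\dim\fk^{-\theta}+1$.
\end{lemma}

\begin{proof}
Left translation identifies $T_gG$ with $\g$ as a $K_g$-module. So at every point $g$
\begin{equation}\label{eq-module}
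\g\cong\fk/\fk_g\oplus T\oplus W .
\end{equation}
In case (a) the group $K_g$ acts freely and transitively on the unit sphere of $W$. So it is one of the three listed groups. Its involution is central and acts on $W$ as $-1$. The formula follows from~\eqref{eq-module}.

In case (b) the point $g$ is principal for $K$, so $K_g$ is trivial. Hence $S=\theta\iota$ is an involution. We have $S(ge^X)=e^{-\theta X}g=ge^{-\Theta X}$, i.e., $d_gS=-\Theta$ in the left trivialization. On the other hand, $d_gS$ acts as $\theta$ on the tangent space $\fk$ to the orbit, and as a reflection on the normal space. Comparing the $(-1)$-eigenspaces gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-finite}]
The finite group $K$ acts effectively, so Lemma~\ref{lem-count} applies with $\fk=0$. By Proposition~\ref{prop-wall}, a set of geodesics of positive measure reaches some wall at a positive time.

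\emph{Suppose that this wall has type} (a). Then $\g=\g^\theta\oplus\R z$ with $\theta z=-z$, and $\R z$ is an ideal. Write $\Ad(g)z=\chi(g)z$. Since $H$ is $\theta$-invariant, $H(p)=H_1(p|_{\g^\theta})+\frac\kappa2p(z)^2$. Here $\kappa>0$, since otherwise $\Delta$ lies in the subalgebra $\g^\theta$.

A geodesic can be written as $\gamma(t)=\exp(\zeta(t)z)h(t)$, where $\zeta(0)=0$ and $h(t)$ lies in the connected subgroup with Lie algebra $\g^\theta$. From $p_t(z)=\chi(\gamma(t))p(z)$ and~\eqref{eq-system} we get
$$
\dot\zeta=\kappa\,\chi(\gamma)^2p(z).
$$
So $\zeta(t)\ne0$ for $t>0$ if $p(z)\neq0$. But $\gamma(t)$ is fixed by $\theta$ only if $\exp(2\zeta(t)z)=\id$. Then $\exp\R z$ is a normal circle. Such a circle is central, a contradiction.

\emph{So the wall has type} (b), and $\g=\R z\oplus\fp$, where $\R z=\g^\Theta$ and $\fp=\g^{-\Theta}$. For $x,y\in\fp$ write $[x,y]=\omega(x,y)z$ and $[z,x]=Ax\in\fp$. The Jacobi identity reads
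\begin{equation}\label{eq-jacobi}
\omega(x,y)Aw+\omega(y,w)Ax+\omega(w,x)Ay=0,\qquad\omega(Ax,y)+\omega(x,Ay)=0 .
\end{equation}
If $\omega=0$, then $\fp$ is an abelian ideal of codimension one.

Let $\omega$ have rank $2$. By~\eqref{eq-jacobi}, the kernel of $\omega$ is central, and $A$ induces a traceless operator $\bar A$ on the plane $\fp/\ker\omega$. There are three cases.
\begin{itemize}
\item $\bar A$ is invertible. Then $\R z+A\fp$ is a simple three-dimensional ideal complementary to $\ker\omega$.
\item $\bar A\neq0$ is nilpotent. Choose $x$ so that $y=Ax$ satisfies $\omega(x,y)=\pm1$. Then $w=Ay$ is central. If $w\ne0$, we get an oscillator algebra plus an abelian summand. If $w=0$, then $y$, $z$ and $\ker\omega$ span an abelian ideal of codimension one.
\item $\bar A=0$. If $A$ has rank $2$, we get the Cartan algebra plus an abelian summand. Otherwise $Ay=0$ for some $y\notin\ker\omega$, and again $y$, $z$ and $\ker\omega$ span an abelian ideal of codimension one.
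\end{itemize}

It remains to exclude the case where $\omega$ has rank at least $4$. Then every $w\in\fp$ is $\omega$-orthogonal to some pair $x,y$ with $\omega(x,y)\neq0$. So $A=0$ by~\eqref{eq-jacobi}. The operator $\Ad g$ is trivial on $\R z$ and on $\g/\R z$. Hence $\g^\theta=\R z$, and we may replace $\fp$ by $\g^{-\theta}$. Now $H(p)=H_1(p|_\fp)+\frac\kappa2p(z)^2$ with $\kappa\geqslant0$.

Write $\gamma(t)=\exp(x(t)+\zeta(t)z)$ with $x(t)\in\fp$. The symmetry $\theta\iota$ changes the sign of $\zeta$. There is no central circle, so $\gamma(t)$ is fixed by it only if $\zeta(t)=0$. We have
$$
\dot x=d_{p_t}H_1,\qquad\dot\zeta=\kappa p(z)+\tfrac12\omega(x,\dot x),\qquad (p_t-p)|_\fp=p(z)\,\omega(x,\cdot),
$$
and $H_1$ is a first integral. Therefore
$$
p(z)\dot\zeta=\kappa p(z)^2+\tfrac12H_1\bigl((p_t-p)|_\fp\bigr)\geqslant0 .
$$
If $p(z)\neq0$ and $\zeta$ returns to zero, then $\zeta\equiv0$ by analyticity, so $\Exp p\in\exp\fp$. By (F1) such covectors form a set of measure zero, a contradiction.
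\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-simple}]
If $\fk=\g$, then all invariants are Casimir functions and the statement is clear. Let $\fk\ne\g$. Choose a $K$-invariant inner product on $\g$, and let $\fq$ be the orthogonal complement of $\fk$.

We shall use a standard observation. If a subspace $\fv\neq0$ is complementary to a subalgebra and invariant under it, then $\fv+[\fv,\fv]$ is an ideal. So
\begin{equation}\label{eq-generate}
\g=\fv+[\fv,\fv].
\end{equation}
By~\eqref{eq-module} we have an isomorphism of $K_g$-modules
\begin{equation}\label{eq-module2}
\fk_g\oplus\fq\cong T\oplus W .
\end{equation}
It shows that a principal stabilizer of $K$ acts trivially on $\fq$. By~\eqref{eq-generate} with $\fv=\fq$, this stabilizer is trivial. So Lemma~\ref{lem-count} applies. By Proposition~\ref{prop-wall} there is a wall, and we prove~\eqref{eq-ineq} for each kind of wall.

\emph{Type} (b). For any involution of a reductive Lie algebra, the $(-1)$-eigenspace has dimension at most half the sum of the dimension and the rank. Hence
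$$
\tfrac12(\dim\g-\rk\g)\leqslant\dim\g^\Theta=\dim\fk^{-\theta}+1\leqslant\tfrac12(\dim\fk+\rk\fk)+1,
$$
which is~\eqref{eq-ineq}.

\emph{Type} (a), $K_g=S^3$. This contradicts~\eqref{eq-module2}, since $T\oplus W$ does not contain the adjoint representation.

\emph{Type} (a), $K_g=\mathbb Z_2$. By~\eqref{eq-module2}, $\theta$ acts on $\fq$ as the reflection along a unit vector $v$. Apply~\eqref{eq-generate} to $\fv=\g^{-\theta}=\fk^{-\theta}\oplus\R v$ and project to $\fq$. We get $\fq=\R v+[\fk,v]$. So $K$ is transitive on the unit sphere of $\fq$, and its image in $\OO(\fq)$ contains all reflections. Thus $\fk$ maps onto $\fso(\fq)$, and $\dim\fq\leqslant2\rk\fk+1$. This implies~\eqref{eq-ineq}.

\emph{Type} (a), $K_g=S^1$. Let $Z$ span $\fk_g$. By~\eqref{eq-module2}, $\ad Z$ rotates a plane $P\subset\fq$ and annihilates its orthogonal complement in $\fq$. Let $\fk_1$ be the ideal of $\fk$ generated by $Z$. Apply~\eqref{eq-generate} to $\fv=[Z,\g]=[Z,\fk]\oplus P$ and project to $\fq$:
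\begin{equation}\label{eq-q}
\fq=P+[\fk_1,P]+[P,P]_\fq .
\end{equation}
A Cartan subalgebra $\ft\ni Z$ of $\fk_1$ is spanned by the images of $Z$ under the Weyl group. Each image rotates one plane in $\fq$. The images commute, so two such planes coincide or are orthogonal, and images with distinct planes are linearly independent. Hence there are at most $\rk\fk$ planes.

The orthogonal complement of these planes is the zero weight space of $\ft$ in $\fq$. Complex root spaces of $\fk_1$ are one-dimensional, so by~\eqref{eq-q} this space has dimension at most $2+1$. Thus $\dim\fq\leqslant2\rk\fk+3\leqslant\rk\g+\rk\fk+3$. Since $\dim\fq\equiv\rk\g+\rk\fk\pmod2$, we obtain~\eqref{eq-ineq}.

\emph{Integrability.} The action of $K^0$ on coadjoint orbits is Hamiltonian and generically free. Generic leaves of $\g^*/K^0$ are its reduced spaces. Their dimension is $\dim\g-\rk\g-\dim\fk-\rk\fk\leqslant2$. So (i) holds, and Lemma~\ref{lem-reconstruct} applies.

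\emph{The list.} Let $\g$ be compact. By~\eqref{eq-ineq}, $\fk$ lies in a maximal subalgebra of codimension at most $2\rk\g+2$. By Dynkin's classification~\cite{Dyn}, up to isomorphism these are $\fso_n\subset\fso_{n+1}$, $\fu_n\subset\fsu_{n+1}$ and
$$
\begin{array}{lll}
\fso_3\subset\fsu_3,&\fso_3\oplus\fso_2\subset\fso_5,&\fso_4\oplus\fso_2\subset\fso_6,\\
\fsp_2\oplus\fsp_1\subset\fsp_3,&\fsu_3\subset\mathrm{Lie}\,\mathrm{G}_2,&\mathrm{Lie}\,\mathrm{G}_2\subset\fso_7 .
\end{array}
$$
The even number $\dim\fk+\rk\fk$ decreases when we pass to a proper subalgebra. For the last six pairs~\eqref{eq-ineq} is an equality, so no smaller subalgebra is allowed. For the two series this number may drop by $2$. This means that we remove a one-dimensional center or replace an ideal $\fsu_2$ by $\fu_1$. We get the pairs $(\fsu_{n+1},\fsu_n)$, $(\fsu_3,\fu_1\oplus\fu_1)$ and $(\fso_5,\fu_2)$.

For $n\geqslant2$ the first pair does not occur. Indeed, the $\fsu_n$-module $\g=\fsu_n\oplus\R\oplus\CC^n$ is a sum of inequivalent irreducible modules. So every $\fsu_n$-invariant quadratic form is $\fu_n$-invariant.

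Let $\g$ be non-compact with simple complexification. Then $\fk$ lies in a maximal compact subalgebra. Passing to the compact dual preserves~\eqref{eq-ineq}. So we get the duals of those pairs above in which $\fk$ lies in a symmetric subalgebra. The pair $(\fsu_{n,1},\fsu_n)$, $n\geqslant2$, is excluded as before.

Finally, let $\g$ be a complex algebra with compact form $\fu\supset\fk$. Then~\eqref{eq-ineq} gives $\dim\fu\leqslant3\rk\fu+2$, so $\fu$ is $\fsu_2$ or $\fsu_3$. This leaves the pairs $(\fsl_2(\CC),\fsu_2)=(\fso_{3,1},\fso_3)$, $(\fsl_2(\CC),\fu_1)$ and $(\fsl_3(\CC),\fsu_3)$.
\end{proof}

\section{Carnot groups and Riemannian examples}\label{sec-examples}

Let $G$ be a Carnot group with $\g=\g_1\oplus\dots\oplus\g_s$ and $\Delta=\g_1$, where $s\geqslant2$. Then $K$ preserves the grading and is a subgroup of $\OO(\g_1)$.

Geodesics with finite cut time form an open set, and it is not empty. Indeed, a suitable covector that vanishes on $\g_3\oplus\dots\oplus\g_s$ gives a control that runs around a circle centered at zero, with some period $t_0$. Then $\gamma(jt_0)=\gamma(t_0)^j$ with $\gamma(t_0)\in[G,G]$. The distance from $\id$ to this point is $O(\sqrt j)$.

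\begin{corollary}\label{cor-carnot}
Let $G$ be a Carnot group of step at least two, and assume that a set of geodesics of positive measure is cut by symmetries.\\
{\rm(1)} If $\dim\g_1=2$, then $\g$ is a Goursat algebra (a filiform algebra with an abelian ideal of codimension one), the Cartan algebra, or the six-dimensional algebra
$$
[X_1,X_2]=X_3,\quad[X_1,X_3]=X_4,\quad[X_2,X_3]=X_5,\quad[X_1,X_4]=[X_2,X_5]=X_6
$$
with orthonormal $X_1,X_2$.\\
{\rm(2)} If $G$ is free, then it has step two or is the Cartan group.\\
On all other Carnot groups of these two classes, almost every geodesic with finite cut time loses optimality at a hidden Maxwell point.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop-wall} there is a wall. In Lemma~\ref{lem-count}(b) we have $\dim\g^\Theta=\dim\g^\theta$, because $\Ad g$ is trivial on the quotients of the lower central series.

(1) If $K$ is finite, apply Theorem~\ref{th-finite}. Let $K\supset\SO_2$. Step two gives the Heisenberg algebra, which is a Goursat algebra. For $s\geqslant3$ the layer $\g_3$ is two-dimensional, because the third layer of the free algebra is an irreducible $\SO_2$-module. So $s=3$ gives the Cartan algebra.

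Let $s\geqslant4$. The principal stabilizer of $K$ is trivial already on $\g_1\oplus\g_2$. A wall of type (a) requires $\dim\g^{-\theta}=2$. But this dimension is at least $4$ for $\theta=-1\in\SO_2$ and at least $3$ for a reflection. So the wall has type (b). For $\theta=\pm1$ we would have $\dim\g^\theta=1$, which is false since $\g_2\oplus\g_4\subset\g^\theta$.

Hence $\theta$ is a reflection and $\dim\g^\theta=2$. It has a fixed line in each of $\g_1$ and $\g_3$, so it acts as $-1$ on $\g_j$ for $j\geqslant4$. Conjugation by $\theta$ inverts $\SO_2$. Therefore $\SO_2$ acts trivially on these layers. The element $-1\in\SO_2$ acts as $-1$ on $\g_5$, so $\g_5=0$. The layer $\g_4$ is the only non-zero quotient of the fourth free layer with trivial $\SO_2$-action. This gives the six-dimensional algebra.

(2) By (1) we may assume that $r=\dim\g_1\geqslant3$. Suppose that $s\geqslant3$. We have $K=\OO_r$ and $\g_2\cong\fk$. A generic vector is cyclic for a generic skew-symmetric matrix, so the principal stabilizer is trivial. Let $\theta$ have $a$ eigenvalues $-1$ and $b=r-a$ eigenvalues $1$ on $\g_1$. Then
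$$
\dim\g_3^{-\theta}=ab^2+\frac{a^3-a}3,\qquad\dim\g_3^{\theta}\geqslant a^2b,\qquad\dim\fk^{-\theta}=ab .
$$
A wall of type (a) requires $a\geqslant1$ and $a+ab^2+(a^3-a)/3\leqslant4$. For $r\geqslant3$ the left-hand side is at least $5$. A wall of type (b) requires $b+\binom a2+\binom b2+a^2b\leqslant ab+1$, which forces $r\leqslant2$. So there is no wall, a contradiction.

The last statement follows from Corollary~\ref{cor-hidden}.
\end{proof}

This covers, in particular, the free groups with growth vectors $(2,3,5,8)$ and $(3,6,14)$. Isometries of nilpotent metric groups are affine~\cite{KL}. So these hidden Maxwell points are not explained by any isometry that fixes or exchanges the endpoints.

For Riemannian problems Proposition~\ref{prop-wall} has a converse.

\begin{proposition}\label{prop-converse}
Let $\Delta=\g$. A set of geodesics of positive measure is cut by symmetries if and only if some wall contains a point $g$ such that no minimizer ending at $g$ is fixed by $\Gamma_g$.
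\end{proposition}

\begin{proof}
The function $E(g)=\frac12\dist^2(\id,g)=\min\{H(p)\mid\Exp p=g\}$ is subanalytic and $\Gamma$-invariant. So its restriction to a wall $\Sigma$ is smooth on an open dense subset $\Sigma'$, whose complement has smaller dimension.

Let $g\in\Sigma'$, and let $\lambda\in T_g^*G$ be the terminal covector of a minimizer. By the first variation formula $\lambda|_{T_g\Sigma}=d_g(E|_\Sigma)$. Also $H(\ell(\lambda))+H(\rho(\lambda))=2E(g)$. The quadratic form on the left is positive definite, and it is $\Gamma_g$-invariant by~\eqref{eq-swap}. So these two conditions define a sphere in an affine space parallel to $W^*$, possibly of radius zero. This sphere is one $\Gamma_g$-orbit. Hence the minimizers ending at $g$ form one orbit.

Assume that a set of positive measure is cut by symmetries. The dimension count in the proof of Proposition~\ref{prop-wall} shows that almost all of the corresponding cut points lie in the sets $\Sigma'$. At such a point the only orbit of minimizers is non-trivial, so no minimizer is fixed.

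Conversely, let $g\in\Sigma$ have no fixed minimizer. Limits of minimizers are minimizers, so the same is true at nearby points of $\Sigma$. Over an open subset of $\Sigma'$ the spheres therefore have positive radius. They form a manifold of dimension $\dim\Sigma+\dim W-1=m-1$. The corresponding initial covectors form a hypersurface in $\g^*$. All of them have cut time $1$ and are cut by symmetries. This hypersurface meets each ray at most once, so it is transversal to some ray. The cone over it has non-empty interior.
\end{proof}

The following examples show that the two compact series in Theorem~\ref{th-simple} cannot be removed.

\begin{example}
Let $G=\SO_{n+1}$, $n\geqslant2$, with any Riemannian metric that is invariant under conjugation by $\OO_n$. The matrices with eigenvalue $-1$ form a hypersurface. For such a matrix $g$ this eigenspace has even dimension. So it contains a vector $v\neq0$ orthogonal to $e_{n+1}$. Conjugation by the reflection along $v$ belongs to $K_g$.

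A minimizer fixed by this conjugation preserves the line $\R v$ at all times. So it fixes $v$ and cannot end at $g$. In particular, $g$ is not principal. The image of the hypersurface in $G/\Gamma$ has dimension at least $c-1$, so its generic points lie in walls. By Proposition~\ref{prop-converse}, a set of positive measure is cut by symmetries.
\end{example}

\begin{example}
Let $G=\SU_{n+1}$. Take the bi-invariant norm and multiply it by a large constant $R$ on $\fu_n$. Consider the matrices $g$ with an eigenvector $v\perp e_{n+1}$ whose eigenvalue has negative real part. They form a set of dimension $m-2$. Each of them is fixed by the circle in $K$ that rotates the complex line $\CC v$. So the image of this set in $G/\Gamma$ has dimension at least $c-1$, and its generic points lie in walls.

A curve fixed by the circle has $v$ as an eigenvector at all times. The eigenvalue is moved only by the $\fu_n$-component of the control. So such a curve from $\id$ to $g$ has length at least a positive constant times $R$. But the diameter of $G$ is bounded independently of $R$, because the complement of $\fu_n$ generates $\g$. For large $R$ Proposition~\ref{prop-converse} applies again.
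\end{example}

We do not decide which of the eighteen exceptional pairs in Theorem~\ref{th-simple} occur, or whether the six-dimensional algebra of Corollary~\ref{cor-carnot} does. For a Riemannian metric this can be tested by Proposition~\ref{prop-converse}.

\end{document}
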